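# Long-Horizon Expectile Backups Learn Soft Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile $n$-step Q-learning (ENQ) counters the pessimism of multi-step targets by fitting an upper expectile of logged returns. Its existing theory concerns the level of the critic, whereas the greedy policy depends only on differences between action values. We determine these differences at long horizons in finite MDPs with a mixing behavior policy. Up to an additive constant, the ENQ fixed point approaches the soft action-value function of control as inference. The inverse temperature solves one scalar equation in the expectile level $\tau$, the backup horizon $n$, and the discount $\gamma$. With $H=1/(1-\gamma)$, the error is $O(1/\min(n,H))$ plus a term that vanishes once $n\gg H^{2/3}$, and the exponent $2/3$ is sharp. Consequently, a fixed $\tau$ raises the critic by nearly the same amount everywhere and yields only one step of policy improvement. Going further requires $1-\tau$ to be exponentially small in $\min(n,H)$. Under deterministic dynamics this also suffices for optimal average reward, even while the critic retains a bias of order $H$.

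## Introduction

A multi-step target evaluates an action through the logged actions that followed it. When those actions are poor, the target is too low. Ghanem and Ghogho (2026) address this with ENQ, which regresses the critic onto an upper expectile of the $n$-step target. They show that the resulting operator is a contraction and that, under deterministic dynamics, its fixed point rises with $\tau$ while staying below $Q^*$.

A higher critic does not by itself give a better policy. Adding a constant can remove most of the bias without changing a single decision. Moreover, the bias is typically of order $H$, while the gaps between actions in a mixing MDP are of order one. Bounds on the bias therefore say little about which action is selected.

This leaves a basic question: *how does one expectile, taken over a whole logged segment, rank the segment's first action?* We show that for long segments it ranks actions as an exponential utility would. The rest of the segment acts as independent-looking noise that smooths the kink of the expectile loss, and it also sets the temperature.

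We establish the following.

- **Soft-value equivalence.** We identify the ENQ fixed point up to a constant, with an explicit temperature and error bound (Theorem 1). A single bound covers $\tau=\frac12$, fixed $\tau$, and exponentially small $1-\tau$, under deterministic or stochastic dynamics.
- **The learned policy.** Unless $1-\tau$ is exponentially small, ENQ performs one step of policy improvement. At exponential levels it can be optimal (Theorem 2). Placing the expectile on a state-value function loses this ability at every level (Proposition 1).
- **Exact thresholds.** We compute the level at which ENQ becomes optimal in a two-state MDP. We also show that, for integer rewards, the equivalence can fail whenever $1\ll n\ll H^{2/3}$ (Theorem 3).

## Related Work

**Multi-step off-policy learning.** For the squared loss, Rowland et al. (2020) identify the uncorrected $n$-step fixed point as the value of a periodic policy, and Kozuno et al. (2021) characterize the fixed point of Peng's Q($\lambda$). Both analyses use linearity of expectation. Acting greedily on the behavior policy's own values is the one-step method studied by Brandfonbrener et al. (2021).

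**Asymmetric value learning.** Implicit Q-Learning (IQL; Kostrikov et al. 2022) applies an expectile at every step. Extreme Q-Learning (Garg et al. 2023) obtains soft values from an exponential loss with a prescribed temperature. The closest algorithm to ENQ is the $n$-step Expectile Sarsa of Panahi et al. (2026). They prove convergence and order the fixed points along multiples of $n$, and they leave open how $n$ affects the quality of the greedy policy. Theorem 1 also applies to their operator.

**Soft and risk-sensitive control.** The eigenvector that defines our limit appears in risk-sensitive evaluation (Howard and Matheson 1972), linearly solvable control (Todorov 2006), and control as inference (Levine 2018). Arriojas et al. (2023) connect it to Markov chains conditioned on rare events (Chetrite and Touchette 2015). The geometric decay of the risk parameter under discounting appears in Chung and Sobel (1987).

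**Sharp large deviations.** The closest mathematical results are those of Kontoyiannis and Meyn (2003, Theorems 6.3 and 6.5). They show that large-deviation probabilities of undiscounted Markov sums depend on the initial state through this same eigenvector. Fernando and Hebbar (2018) give higher-order expansions. Those results concern a fixed nonzero tilt. We need estimates for discounted, bootstrapped sums that remain uniform as the tilt tends to zero and that locate differences of expectiles to within $O(1/\min(n,H))$. Our proof uses the saddlepoint method, whose uniform form is due to Lugannani and Rice (1980), and a two-path cancellation argument of the kind used by Dolgopyat and Sarig (2023).

## Preliminaries

Consider a finite MDP with reward $r$, discount $\gamma\in(0,1)$, and stationary behavior policy $\pi_\beta$. We write $x=(s,a)$ for a state–action pair. The logged pairs $X_k=(s_k,a_k)$ form a Markov chain with matrix $P_\beta(x,x')=P(s'\mid s,a)\pi_\beta(a'\mid s')$, and $\mathbb E_x$ denotes expectation given $X_0=x$. The span of a function is $\operatorname{sp}(f)=\max f-\min f$.

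**Definition 1 (Expectile; Newey and Powell 1987).** For $\tau\in[\frac12,1)$, the expectile $e_\tau[Z]$ is the unique solution $m$ of

$$b_\tau\,\mathbb E(Z-m)_+=m-\mathbb EZ,\qquad b_\tau=\frac{2\tau-1}{1-\tau}.\tag{1}$$

This is the first-order condition of the asymmetric squared loss. We write $\zeta_\tau$ for the $\tau$-expectile of a standard normal variable.

The ENQ operator is

$$(\mathcal T^n_\tau Q)(x)=e_\tau\Big[\sum_{k<n}\gamma^kr(X_k)+\gamma^n\max_{a'}Q(s_n,a')\ \Big|\ X_0=x\Big].\tag{2}$$

It is a $\gamma^n$-contraction in the sup norm (Ghanem and Ghogho 2026, Theorem 1). Its fixed point is $Q^n_\tau$.

**Horizon notation.** We use

$$H=\frac1{1-\gamma},\qquad N=\sum_{k<n}\gamma^k .$$

The discounted segment length $N$ lies between $(1-e^{-1})\min(n,H)$ and $\min(n,H)$. Our results concern large $N$, with the dynamics, rewards, and behavior policy held fixed. The following two assumptions are in force throughout.

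**Assumption 1 (Mixing behavior).** Some power of $P_\beta$ has only positive entries.

**Assumption 2 (Nontrivial rewards).** There are two positive-probability paths of $P_\beta$, with the same length and the same endpoints, whose total rewards differ by some $d\ne0$.

If Assumption 2 fails, all policies have the same average reward. We call the rewards *nonlattice* if two such differences have an irrational ratio.

## Soft Action Values and the Effective Temperature

**Soft values.** Let $M_\theta(x,x')=e^{\theta r(x)}P_\beta(x,x')$. Denote its Perron eigenvalue by $e^{\Lambda(\theta)}$ and its positive right eigenvector by $h_\theta$, normalized so that $h_\theta(o)=1$ at a reference pair $o$. Then $q_\theta=\theta^{-1}\log h_\theta$ and $g_\theta=\Lambda(\theta)/\theta$ solve

$$g_\theta+q_\theta(x)=r(x)+\frac1\theta\log\mathbb E_x\,e^{\theta q_\theta(X_1)}.\tag{3}$$

Under deterministic dynamics, (3) is the optimality equation for average reward with a KL penalty of weight $1/\theta$ toward $\pi_\beta$. Under stochastic dynamics, the exponential also favors lucky transitions.

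At $\theta=0$ we define both quantities by continuity, which gives $g_0+q_0=r+P_\beta q_0$. Thus $q_0$ is the relative action-value function of $\pi_\beta$, and acting greedily on it is one step of policy improvement.

**Temperature.** Let $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$, the relative entropy per step of the exponentially tilted chain. Appendix B shows that $\Lambda''>0$, so $I$ increases strictly from $I(0)=0$.

**Definition 2 (Effective inverse temperature).** Let $\theta=\theta(\tau,n,\gamma)\ge0$ be the solution of

$$\sum_{k<n}I(\gamma^k\theta)=\frac{\zeta_\tau^2}{2},\tag{4}$$

and set $\theta=\infty$ if there is none.

The right side is at most $\log\frac1{1-\tau}$ and is asymptotic to it as $\tau\to1$ (Appendix C). The expectile level therefore fixes an entropy budget that all steps of the segment must share.

## Theoretical Analysis

We study the population operator (2). Proofs are given in the Technical Appendix.

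**Theorem 1 (Soft-value equivalence).** *Fix $\Theta\in(0,\infty)$. There are $C,c>0$, depending only on $P_\beta$, $r$, and $\Theta$, with the following property. Put*

$$\omega=e^{-cN^3/H^2},\qquad\varepsilon=\frac1N+\theta\,\omega .$$

*Whenever $\theta\le\Theta$ and $\varepsilon\le1/C$:*

**(a)** $\operatorname{sp}(Q^n_\tau-q_\theta)\le C\varepsilon$.

**(b)** *For every pair $x$,*

$$\Big|(1-\gamma)Q^n_\tau(x)-\frac1N\sum_{k<n}\gamma^k\Lambda'(\gamma^k\theta)\Big|\le\frac CN .$$

*For nonlattice rewards, the same statements hold with $\omega$ replaced by a function of $N$ that tends to zero.*

Part (a) determines every action gap to within $C\varepsilon$. As $N\to\infty$, this error vanishes if $\theta\to0$, if the rewards are nonlattice, or if $n\gg H^{2/3}$. It is $O(1/N)$ once $n$ exceeds a suitable multiple of $(H^2\log H)^{1/3}$.

**Remark 1 (The bootstrap).** The proof is unchanged if the maximum in (2) is replaced by $Q(s_n,a_n)$, as in Expectile Sarsa, or by an average under a fixed actor. The limiting action gaps do not depend on the bootstrap action.

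**Remark 2 (Scaling $\tau$ with $n$).** For $n\ll H$, equation (4) becomes $I(\theta)\sim\zeta_\tau^2/(2n)$. Preserving the temperature thus means preserving $\zeta_\tau/\sqrt n$, a rule that requires no knowledge of the MDP. For example, $\tau=0.8$ at horizon $n$ corresponds to about $0.88$ at $2n$ and $0.94$ at $4n$.

We now turn to the policy. Let $g(\pi)$ be the smallest long-run average reward of $\pi$ over initial states. Put $g^*=\max_\pi g(\pi)$ and $p=\min_{s,a}\pi_\beta(a\mid s)$, which is positive by Assumption 1.

**Theorem 2 (The greedy policy).** *Let $\hat\pi$ be a deterministic policy that is greedy for $Q^n_\tau$.*

**(a)** *There are $C,c>0$ such that, if $1-\tau\ge e^{-cN}$, then $\hat\pi$ is greedy for $q_0$ and*

$$\operatorname{sp}(Q^n_\tau-q_0)\le C\sqrt{\frac1N\log\frac1{1-\tau}} .$$

**(b)** *For fixed $\tau\in(\frac12,1)$ and large $N$, the difference $Q^n_\tau-Q^n_{1/2}$ is positive and of exact order $H/\sqrt N$ at every pair. Its span is $O(1/\sqrt N)$.*

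**(c)** *Under deterministic dynamics and the hypotheses of Theorem 1, for $\theta>0$,*

$$g(\hat\pi)\ \ge\ g_\theta-C\varepsilon\ \ge\ g^*-\frac{\log(1/p)}\theta-C\varepsilon .$$

*There is a finite $\theta_1$, depending only on $P_\beta$ and $r$, such that $g(\hat\pi)=g^*$ whenever $\theta_1\le\theta\le\Theta$ and $\varepsilon$ is small enough. In this range $Q^*-Q^n_\tau\ge cH$ at every pair.*

Parts (b) and (c) show that bias and policy quality can move independently. A fixed level raises the critic by an unbounded amount while its effect on action gaps vanishes. An exponential level can produce an optimal policy from a critic that is still heavily biased.

Ghanem and Ghogho also consider an IQL-style baseline. It fits a state-value function $V$ by $n$-step expectile backups and sets

$$Q^{\rm IQL}(x)=\mathbb E_x\Big[\sum_{k<n}\gamma^kr(X_k)+\gamma^nV(s_n)\Big].$$

They find ENQ better empirically. The next bound, together with Theorem 2(c), separates the two methods.

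**Proposition 1 (Expectile placement).** *There are $C$ and $\rho<1$ such that, for every expectile level,*

$$\operatorname{sp}(Q^{\rm IQL}-q_0)\le C\,(1/H+H\rho^n).$$

*If $H\to\infty$ and $n/\log H\to\infty$, the baseline's greedy policy is therefore eventually greedy for $q_0$, however $\tau$ is chosen.*

## Exactly Solvable Examples

**(E1) The level needed for optimality.** There are two states, and the behavior policy is uniform over two actions. In state 0, *stay* pays $\frac13$ and remains there, while *go* pays 0 and moves to state 1. In state 1, the actions pay 1 and 0, and both return to state 0. Staying earns $\frac13$ per step, whereas the optimal policy earns $\frac12$.

Let $H^{2/3}\ll n\ll H$ and $1-\tau=e^{-\alpha n}$, with $0<\alpha<\log2$. Define

$$\alpha_*=\Big(\frac{u_*}2-\frac23\Big)\log u_*\approx0.0685,\qquad u_*=\frac{1+\sqrt5}2 .$$

Appendix E shows that, for large $n$, ENQ chooses *stay* if $\alpha<\alpha_*$ and is optimal if $\alpha>\alpha_*$. The IQL-style baseline chooses *stay* at every level.

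An entirely optimal logged continuation has probability $2^{-(n-1)}$. ENQ thus becomes optimal at about one tenth of the exponent associated with such continuations.

**(E2) The threshold $H^{2/3}$.** The states are $\{0,1,2\}$, the reward is $r(s,a)=s$, and the behavior policy is uniform. Action *safe* leads to state 1. Action *risky* leads to state 0 or 2 with equal probability. By (3), the soft value of *risky* exceeds that of *safe* by $\theta^{-1}\log\cosh\theta$.

**Theorem 3 (Sharpness).** *In (E2), fix $\theta_0>0$ and let $n\to\infty$ with $n=o(H^{2/3})$. There are levels $\tau_n$ such that $\theta\to\theta_0$ and, for every $s$,*

$$Q^n_{\tau_n}(s,\mathit{risky})-Q^n_{\tau_n}(s,\mathit{safe})\ \longrightarrow\ \frac{1-1/\cosh\theta_0}{1-e^{-\theta_0}}\ >\ \frac{\log\cosh\theta_0}{\theta_0}.$$

Integer rewards place undiscounted returns on a lattice. Discounting spreads each lattice point over a width of order $n^{3/2}/H$. Theorem 1 applies when this width is large, and Theorem 3 shows that the lattice remains visible when it is small.

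## Conclusion

At long horizons, ENQ computes soft action values at the temperature given by (4). This describes its greedy policy, gives a rule for scaling $\tau$ with $n$, and shows why the placement of the expectile matters.

Our bounds are uniform over bounded inverse temperatures and do not cover $\theta\to\infty$. The critical window $n\asymp H^{2/3}$ for lattice rewards also remains open, as does the dependence of the constants on the mixing time.

# Technical Appendix

Fix $\Theta$, and put $\mathcal I=[0,\Theta+1]$ and $B=1+\max_{0\le\vartheta\le\Theta}\operatorname{sp}(q_\vartheta)$. In Appendices A–C,

$$Z=\sum_{k<n}\gamma^kr(X_k)+f(X_n),\qquad\|f\|_\infty\le B,\qquad L(z)=\sum_{k<n}\Lambda(\gamma^kz).$$

There, all constants, including those in $O(\cdot)$ and $\asymp$, depend only on $P_\beta$, $r$, and $\Theta$. We take $N$ sufficiently large, which the hypothesis $\varepsilon\le1/C$ ensures.

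## A. The generating function of the target

The Perron eigenvalue is simple. Hence $\Lambda(z)$ and $\log h_z$ extend holomorphically to $D=\{z\in\mathbb C:\operatorname{dist}(z,\mathcal I)<\delta\}$ for small $\delta$, and the eigenvalue equation persists there. Both functions vanish at zero, so $q_z$ is holomorphic as well. The set $D$ is convex and contains zero, so $\gamma^kz\in D$ whenever $z\in D$.

**Lemma 1.** *For a sufficiently small constant $\delta$, the function $K_x(z)=\log\mathbb E_xe^{zZ}$, with $K_x(0)=0$, is holomorphic on $D$ and satisfies*

$$K_x=L+O(1),\qquad K_x(z)-K_o(z)=z\,\hat q_x(z),\qquad\hat q_x(z)=q_z(x)+O(1/N).$$

*Proof.* The matrices

$$\tilde P_z(x,x')=e^{-\Lambda(z)}M_z(x,x')h_z(x')/h_z(x)$$

have row sums one, so they act on vectors modulo constants. Give this quotient the norm $\operatorname{osc}(w)=\max_{x,x'}|w(x)-w(x')|$.

Choose $\ell_0$ with $P_\beta^{\ell_0}>0$. A product of $\ell_0$ such matrices with parameters in $\mathcal I$ is stochastic, with entries bounded below. It therefore contracts $\operatorname{osc}$ by a uniform factor less than one. By continuity and compactness, the same holds for parameters in $D$ if $\delta$ is small. Thus every product $\Pi$ of $j$ such matrices satisfies

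$$\operatorname{osc}(\Pi w)\le C\rho^j\operatorname{osc}(w),\qquad\|\Pi w\|_\infty\le C\|w\|_\infty,\tag{5}$$

for some $\rho<1$. The second bound follows from the first by applying $\|\tilde P_zw-w\|_\infty\le C\operatorname{osc}(w)$ to each factor and summing.

Put $z_k=\gamma^kz$ and $\psi_k=h_{z_{k+1}}/h_{z_k}$, with products and quotients of vectors taken entrywise. Define

$$w_n=e^{zf}/h_{z_n},\qquad w_k=\tilde P_{z_k}(\psi_kw_{k+1}).$$

Backward induction gives

$$\mathbb E_xe^{zZ}=(M_{z_0}\cdots M_{z_{n-1}}e^{zf})(x)=e^{L(z)}h_z(x)w_0(x).$$

Writing $\Pi_{k,j}=\tilde P_{z_k}\cdots\tilde P_{z_{j-1}}$, we have

$$w_k=\Pi_{k,n}w_n+\sum_{j=k}^{n-1}\Pi_{k,j+1}\big[(\psi_j-1)w_{j+1}\big].$$

Both $\psi_j-1$ and $\log\psi_j$ are $O((1-\gamma)\gamma^j)$, and these bounds have a bounded sum. By (5) and the discrete Gronwall inequality, $\|w_k\|_\infty\le C$. Using (5) again,

$$\operatorname{osc}(w_0)\le C(\rho^n+1-\gamma)\le C/N.$$

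For $z\in\mathcal I$, positivity gives $\min w_0\ge\min w_n\prod_k\min\psi_k\ge c$. Since $w_0$ is bounded and holomorphic in $z$, Cauchy's estimate gives $\operatorname{Re}w_0\ge c/2$ after reducing $\delta$. Therefore

$$K_x=L+\log h_z(x)+\log w_0(x),$$

and the last two terms are bounded. The function $\log w_0(x)-\log w_0(o)$ is $O(1/N)$ and vanishes at $z=0$. By the maximum principle, it remains $O(1/N)$ after division by $z$. $\square$

We have $L=O(N)$ because $\Lambda(z)=O(|z|)$. After reducing $\delta$ once more, this bound and those of Lemma 1 also hold for the first three derivatives.

## B. Fourier decay

For $\vartheta\in\mathcal I$, let $\varphi(t)=\mathbb E_xe^{(\vartheta+it)Z}/\mathbb E_xe^{\vartheta Z}$. Write $\bar\omega=\omega+1/N$.

**Lemma 2.** *There is a constant $t_0\in(0,\delta/2)$ such that*

$$|\varphi(t)|\le e^{-cNt^2}\quad(|t|\le t_0),\qquad\int_{|t|>t_0}\frac{|\varphi(t)|}{t^2}\,dt\le\frac{C\bar\omega}{\sqrt N}.\tag{6}$$

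*For nonlattice rewards, the integral is $o(N^{-1/2})$ uniformly in the other parameters.*

*Proof.* Extend the two paths of Assumption 2 by $\ell_0$ common steps at each end. This gives a length $\ell$ such that any two pairs are joined by two paths of length $\ell$ whose discounted rewards differ by $d_\gamma$. The number $d_\gamma=d+O(1-\gamma)$ does not depend on the endpoints.

Let $J=\lfloor N/(2\ell)\rfloor$ and $a_j=\gamma^{j\ell}|d_\gamma|/2$ for $0\le j<J$. Since $\gamma^{j\ell}\ge1-j\ell/H\ge\frac12$, we have $a_j\asymp1$.

Consider the $j$th block of $\ell$ factors in $M_{z_0}\cdots M_{z_{n-1}}$, with $z=\vartheta+it$. Each entry is a sum over paths. At $t=0$, the two distinguished paths each carry at least a constant fraction $\kappa$ of the entry. For general $t$, all moduli are unchanged and the two phases differ by $\pm2ta_j$. The modulus of the entry is thus at most its value at $t=0$ times

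$$1-\kappa\big(2-2|\cos(ta_j)|\big)\le e^{-\kappa\sin^2(ta_j)}.$$

Multiplying these entrywise bounds yields

$$|\varphi(t)|\le e^{-\kappa S(t)},\qquad S(t)=\sum_{j<J}\sin^2(ta_j).$$

This proves the first bound in (6). By Jensen's inequality, on every interval $U$ of length one,

$$\int_Ue^{-\kappa S/2}\,dt\le\frac1J\sum_{j<J}\int_Ue^{-\kappa J\sin^2(ta_j)/2}\,dt\le\frac C{\sqrt N}.\tag{7}$$

Next let $t_0\le t\le c_1H$, where $c_1$ is a small constant, and put $l=\lfloor\min(J/2,c_1H/t)\rfloor\ge1$. For $j<J-l$ we have $a_j-a_{j+l}\asymp l/H$, so

$$cN/H\le t(a_j-a_{j+l})\le\pi/2 .$$

Summing $\sin^2u+\sin^2v\ge\frac12\sin^2(u-v)$ over these $j$ gives $S(t)\ge cN^3/H^2$. Hence $|\varphi|\le\omega e^{-\kappa S/2}$ on this range, for a suitable constant in the definition of $\omega$.

By (7), this range contributes $O(\omega N^{-1/2})$ to the integral. The range $t>c_1H$ contributes $O(N^{-1/2}/H)$. Negative $t$ are symmetric, and $H\ge N$, so (6) follows.

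For nonlattice rewards, suppose that $\sqrt N$ times the integral stays bounded away from zero along a sequence with $N\to\infty$. By (6), $N^3/H^2$ is bounded. Thus $N/H\to0$, and $a_j\to|d|/2$ uniformly in $j$. Construct $S'$ in the same way from a difference $d'$ with $d/d'$ irrational. For each fixed $T$, we eventually have $S+S'\ge c_TN$ on $[t_0,T]$, so this range is negligible. By (7), the range $t>T$ contributes at most $CN^{-1/2}/T$. Taking $T$ large gives a contradiction. $\square$

**Strict convexity.** Expanding the first bound in (6) at $t=0$ gives $K_x''\ge cN$ on $\mathcal I$. That bound and Lemma 1 also hold for $\gamma=1$, where $N=n$ and $K_x''=n\Lambda''+O(1)$. Letting $n\to\infty$ proves $\Lambda''\ge c$ on $\mathcal I$. Since $\sum_{k<n}\gamma^{2k}\in[N/2,N]$, we obtain

$$L''\asymp N,\qquad K_x''\asymp N\qquad\text{on }\mathcal I.\tag{8}$$

## C. Proof of Theorem 1

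**Lemma 3 (One backup).** *Let $m_x=e_\tau[Z\mid X_0=x]$. If $\theta\le\Theta$ and $\varepsilon$ is sufficiently small, then*

$$m_o=L'(\theta)+O(1),\qquad m_x-m_o=q_\theta(x)+O(\varepsilon).$$

*Proof.* For $\tau=\frac12$, we have $\theta=0$ and $m_x=K_x'(0)$, so Lemma 1 gives the result. Assume $\tau>\frac12$, and write $K=K_o$.

**Gaussian integrals.** Let $\phi$ be the standard normal density, and define

$$G_j(y)=\int_0^\infty u^je^{-yu}\phi(u)\,du\asymp(1+y)^{-j-1},\qquad j=0,1.$$

Integration by parts gives $G_1(y)=\phi(0)-yG_0(y)$. The function $G_1$ decreases, while $y^2G_1(y)=\int_0^\infty ue^{-u}\phi(u/y)\,du$ increases. Hence $\log G_1$ is 2-Lipschitz in $\log y$. Applying (1) to a standard normal variable gives

$$\log b_\tau=\Gamma(\zeta_\tau),\qquad\Gamma(\zeta)=\log\zeta+\frac{\zeta^2}2-\log G_1(\zeta).\tag{9}$$

Since $1/(1-\tau)=b_\tau+2$, equation (9) shows that $\zeta_\tau^2/2\sim\log\frac1{1-\tau}$ as $\tau\to1$. It also gives $\zeta_\tau^2/2\le\log\frac1{1-\tau}$ when $\zeta_\tau\ge1$. For $\zeta_\tau<1$ that inequality follows from $\frac12<\log2$.

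**Local estimates.** For $0<\vartheta\le\theta+N^{-1/2}$, set

$$m=K'(\vartheta),\quad\sigma^2=K''(\vartheta),\quad y=\vartheta\sigma,\quad W=\vartheta m-K(\vartheta),\quad\eta=\vartheta+N^{-1/2}.$$

Then $1+y\asymp\sqrt N\eta$. With $z=\vartheta+it$, define

$$\langle\Psi\rangle=\frac1{2\pi}\int_{-t_0}^{t_0}E(t)\Psi(z)\,dt,\qquad E(t)=e^{K(z)-K(\vartheta)-itm}.$$

The inversion formula $u_+=\frac1{2\pi}\int_{\mathbb R}e^{zu}z^{-2}dt$ and Lemmas 1–2 give, for bounded $u$,

$$\mathbb E_x(Z-m-u)_+=e^{-W}\Big[\big\langle z^{-2}e^{z(\hat q_x(z)-u)}\big\rangle+O(N^{-1/2}\bar\omega)\Big].\tag{10}$$

We have $|E(t)|\le e^{-cNt^2}$ by (6), and $K'''=O(N)$. Taylor's theorem and $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$ therefore give

$$E(t)=e^{-\sigma^2t^2/2}+O\big(N|t|^3e^{-cNt^2}\big).$$

Because $|z|\ge\max(\vartheta,|t|)$, for fixed $j\ge k\ge0$ we also have

$$\int_{\mathbb R}|t|^j|z|^{-k}e^{-cNt^2}dt=O\big(N^{-(j+1)/2}\eta^{-k}\big).$$

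The integrals of $z^{-1}$, $z^{-2}$, and $(z-\vartheta)/z$ against $e^{-\sigma^2t^2/2}dt/(2\pi)$ over $\mathbb R$ are $G_0(y)$, $\sigma G_1(y)$, and $G_1(y)/\sigma$. Restricting them to $|t|\le t_0$ costs $O(e^{-cN})$. It follows that

$$\langle z^{-1}\rangle\asymp N^{-1/2}\eta^{-1},\qquad\langle z^{-2}\rangle=\sigma G_1(y)\big(1+O(N^{-1/2})\big)\asymp N^{-1/2}\eta^{-2},\tag{11}$$

and, for any holomorphic $\chi=O(1)$ on $D$,

$$\Big\langle\frac{z-\vartheta}z\,\chi(z)\Big\rangle=\chi(0)\frac{G_1(y)}\sigma+O(N^{-3/2}\eta^{-1}).\tag{12}$$

To obtain (12), first write $\chi(z)=\chi(\vartheta)+O(|t|)$. Then use $\chi(\vartheta)=\chi(0)+O(\eta)$ and $G_1(y)/\sigma\asymp N^{-3/2}\eta^{-2}$.

**Locating the reference expectile.** By (10) and (11),

$$\mathbb E_o(Z-m)_+=e^{-W}\sigma G_1(y)\big(1+O(N^{-1/2}+\eta^2\bar\omega)\big).$$

Since $\eta^2\bar\omega=O(\varepsilon)$, the last factor lies in $[\frac12,2]$, and it equals $e^{O(\eta)}$. Also $(\log K'')'=O(1)$, so $m-K'(0)=\sigma^2\vartheta e^{O(\eta)}$. Thus the continuous function

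$$b(\vartheta)=\frac{m-K'(0)}{\mathbb E_o(Z-m)_+}$$

satisfies

$$b(\vartheta)=\frac{ye^W}{G_1(y)}\,e^{O(\eta)}.\tag{13}$$

Define $\zeta(\vartheta)\ge0$ by

$$\frac{\zeta(\vartheta)^2}2=\int_0^\vartheta uL''(u)\,du=\sum_{k<n}I(\gamma^k\vartheta).$$

Then $\zeta(\theta)=\zeta_\tau$ by (4). Using $W=\int_0^\vartheta uK''(u)\,du$ and $K''=L''+O(1)$, we get $W=\zeta(\vartheta)^2/2+O(\vartheta^2)$ and $y=\zeta(\vartheta)e^{O(\eta)}$. Equation (13) becomes

$$\log b(\vartheta)=\Gamma(\zeta(\vartheta))+O(\eta).$$

By (8), $\zeta(\vartheta)\asymp\sqrt N\vartheta$ and $\zeta'(\vartheta)\asymp\sqrt N$. Since $\Gamma'(\zeta)\ge\zeta+1/\zeta$,

$$\frac d{d\vartheta}\Gamma(\zeta(\vartheta))\ge c\,(N\vartheta+1/\vartheta)\ge cN\eta.$$

On $|\vartheta-\theta|\le N^{-1/2}$, the quantity $\eta$ varies by a bounded factor. For a large constant $C_1$, (9) therefore gives $b(\theta+C_1/N)>b_\tau$. It also gives $b(\theta-C_1/N)<b_\tau$ if $\theta>C_1/N$. Otherwise we use $b(0+)=0$.

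In either case there is a $\vartheta>0$ with $b(\vartheta)=b_\tau$ and $|\vartheta-\theta|\le C_1/N$. Fix this $\vartheta$. By (1),

$$m_o=m=K'(\vartheta)=L'(\theta)+O(1).$$

**Comparing initial pairs.** The expectile $m_x$ is the root of the strictly decreasing function

$$R_x(u)=b_\tau\mathbb E_x(Z-u)_+-u+K_x'(0).$$

Put $A=b_\tau e^{-W}$. By (13),

$$A\,\frac{G_1(y)}\sigma=\vartheta+O(\vartheta\eta),\qquad A\asymp N^{3/2}\vartheta\eta^2.\tag{14}$$

Define $\chi$ by

$$e^{z(\hat q_x(z)-\hat q_x(\vartheta))}=1+z(z-\vartheta)\chi(z).$$

This function is holomorphic and bounded on $D$, because $\hat q_x'$ is bounded. Moreover,

$$\vartheta\chi(0)=\hat q_x(\vartheta)-\hat q_x(0),\qquad\hat q_x(0)=K_x'(0)-K'(0).$$

For $u=\hat q_x(\vartheta)+v$ with $|v|\le1$,

$$e^{z(\hat q_x(z)-u)}-1=-zv+z(z-\vartheta)\chi(z)e^{-zv}+O(|z|^2v^2).$$

Subtract $R_o(m)=0$ from $R_x(m+u)$. Apply (10) to both terms and (12) to $\chi(z)e^{-zv}$. This gives

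$$\begin{aligned}R_x(m+u)={}&-v\big(1+A\langle z^{-1}\rangle\big)+\chi(0)\Big(A\frac{G_1(y)}\sigma-\vartheta\Big)\\&+A\cdot O\big(N^{-3/2}\eta^{-1}+N^{-1/2}(v^2+\bar\omega)\big).\end{aligned}$$

By (11) and (14), the coefficient $\Sigma=1+A\langle z^{-1}\rangle$ satisfies $\Sigma\asymp1+N\vartheta\eta\asymp N\eta^2$. The remaining terms are $O(\vartheta\eta+N\vartheta\eta^2(v^2+\bar\omega))$. Hence

$$\frac{R_x(m+u)}\Sigma=-v+O\Big(\frac1N+\vartheta\bar\omega+v^2\Big)=-v+O(\varepsilon+v^2).$$

For a large constant $C_2$ and sufficiently small $\varepsilon$, this changes sign between $v=-C_2\varepsilon$ and $v=C_2\varepsilon$. Therefore $m_x-m_o=\hat q_x(\vartheta)+O(\varepsilon)$. Finally, $\hat q_x(\vartheta)=q_\theta(x)+O(1/N)$ by Lemma 1 and $|\vartheta-\theta|\le C_1/N$. $\square$

**Passing to the fixed point.** Suppose $\operatorname{sp}(Q)\le B$, and take

$$f(s,a)=\gamma^n\big(\max_{a'}Q(s,a')-Q(o)\big).$$

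Then $\|f\|_\infty\le B$ and $(\mathcal T^n_\tau Q)(x)=\gamma^nQ(o)+m_x$. Lemma 3 gives

$$\operatorname{sp}(\mathcal T^n_\tau Q-q_\theta)\le C\varepsilon\le1.$$

The closed nonempty set $\{\operatorname{sp}(Q)\le B\}$ is thus invariant under the contraction, so it contains $Q^n_\tau$. The same display, applied to $Q^n_\tau$, proves (a).

Lemma 3 also gives $(1-\gamma^n)Q^n_\tau(o)=L'(\theta)+O(1)$. Since $1-\gamma^n=N(1-\gamma)$ and $(1-\gamma)\operatorname{sp}(Q^n_\tau)\le B/N$, part (b) follows. For nonlattice rewards, use the last assertion of Lemma 2 in (10). $\square$

## D. Proofs of Theorem 2 and Proposition 1

**Theorem 2.** (a) Take $\Theta=1$ and put $\xi=N^{-1}\log\frac1{1-\tau}$. Note that $\xi\ge(\log2)/N$. By (8), $\sum_kI(\gamma^k\vartheta)\asymp N\vartheta^2$ on $[0,1]$. For small $\xi$, equation (4) therefore gives $\theta\le C\sqrt\xi\le1$ and $\varepsilon\le C\sqrt\xi$.

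The span bound follows from Theorem 1(a) and $q_\theta=q_0+O(\theta)$. Once it is smaller than every nonzero difference between values of $q_0$, every maximizer of $Q^n_\tau(s,\cdot)$ also maximizes $q_0(s,\cdot)$.

(b) For fixed $\tau>\frac12$, we have $\theta\asymp N^{-1/2}$, with constants that now depend on $\tau$. Theorem 1(b) and (8) give

$$Q^n_\tau(x)-Q^n_{1/2}(x)=\frac HN\big(L'(\theta)-L'(0)+O(1)\big)\asymp\frac H{\sqrt N}.$$

The span bound follows by applying (a) at both levels.

(c) If $s'$ is the successor of $x$, equation (3) implies

$$\max_{a'}q_\theta(s',a')-\frac{\log(1/p)}\theta\ \le\ g_\theta+q_\theta(x)-r(x)\ \le\ \max_{a'}q_\theta(s',a').$$

Summing the left inequality along any trajectory gives $g^*\le g_\theta+\log(1/p)/\theta$. By Theorem 1(a), $\hat\pi$ attains each maximum to within $C\varepsilon$. Summing the right inequality along its trajectories gives $g(\hat\pi)\ge g_\theta-C\varepsilon$. There are finitely many deterministic stationary policies, so a sufficiently small gap to $g^*$ must be zero.

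Applying the right inequality to a policy greedy for $q_\theta$ gives $g_\theta\le g^*$. Thus $\Lambda(\theta)/\theta\to g^*$ as $\theta\to\infty$, and strict convexity implies $\Lambda'(\Theta)<g^*$. Theorem 1(b) gives $(1-\gamma)Q^n_\tau\le\Lambda'(\Theta)+C/N$. On the other hand, $(1-\gamma)Q^*\ge g^*-C/H$, because an optimal cycle can be reached in a bounded number of steps. These two bounds prove the bias claim. $\square$

**Proposition 1.** The equation $r-g_0=q_0-P_\beta q_0$ gives

$$\sum_{k<n}\gamma^kP_\beta^kr=Ng_0+q_0-(1-\gamma)\sum_{k=1}^{n-1}\gamma^{k-1}P_\beta^kq_0-\gamma^{n-1}P_\beta^nq_0.$$

By (5) at $z=0$, the last two terms have span $O(1/H+\rho^n)$. An expectile lies within the range of its argument, so $\|V\|_\infty\le H\|r\|_\infty$ at every level. The bootstrap term therefore has span $O(H\rho^n)$. $\square$

## E. Proofs for the examples

Both examples satisfy Assumptions 1 and 2.

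**Example (E1).** Put $u=e^{\theta/3}$ and $\lambda=e^{\Lambda(\theta)}$, and let $\bar h$ be the average of $h_\theta(0,\cdot)$. The eigenvalue equation gives

$$h_\theta(0,\mathit{stay})=\frac u\lambda\bar h,\qquad h_\theta(0,\mathit{go})=\frac{1+u^3}{2\lambda^2}\bar h,\qquad4\lambda^2=2u\lambda+1+u^3.$$

For $\theta>0$, *go* has the larger soft value exactly when $\lambda>u$. This is equivalent to $(u-1)(u^2-u-1)>0$, that is, $u>u_*$. For $1<u<u_*$, *stay* is strictly better. In state 1, the paying action is always better by 1.

At $u=u_*$ we have $\lambda=u_*$, and implicit differentiation gives $\Lambda'=\frac19+\frac{u_*}6$. Hence $I(3\log u_*)=\alpha_*$. Solving the quadratic for large $\theta$ gives $\Lambda(\theta)=\theta/2-\log2+O(e^{-\theta/6})$ and $\Lambda'(\theta)=\frac12+O(e^{-\theta/6})$. So $I$ increases to $\log2$.

Since $n/H\to0$, equation (4) implies $\theta\to I^{-1}(\alpha)$. Since $n\gg H^{2/3}$, we have $\varepsilon\to0$, and Theorem 1(a) proves the claim about ENQ.

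Finally, $g_0=\frac5{18}$ and $q_0(0,\mathit{go})-q_0(0,\mathit{stay})=\frac12-g_0-\frac13=-\frac19$. Proposition 1 proves the claim about the baseline. $\square$

**Theorem 3.** Transitions do not depend on the current state, so $\max_aQ^n_\tau(s,a)$ equals $s$ plus a constant. The states $s_2,\dots,s_n$ are independent $\operatorname{Bin}(2,\frac12)$ variables, independent of $s_1$. The action gap is therefore

$$e_\tau[Y+\gamma\xi]-e_\tau[Y],\qquad Y=\sum_{j=2}^n\gamma^js_j,$$

where $\xi$ is an independent fair sign.

Write $Y$ as a weighted sum of $2n-2$ fair bits. The weights lie in $[1-n/H,1]$. Let $\bar c$ be their mean, let $S$ count the bits equal to one, and put $U=Y-\bar cS$. Given $S$, the variable $U$ is a centered sum sampled without replacement. Hoeffding's inequality for such sums gives

$$\mathbb P(|U|>w\mid S)\le2e^{-w^2H^2/n^3}.\tag{15}$$

Let $k=\lfloor(2n-2)e^{\theta_0}/(1+e^{\theta_0})\rfloor$ and $m=\bar ck$. For large $n$ we have $\mathbb EY<m<\max Y$, so (1) determines a level $\tau_n$ with $e_{\tau_n}[Y]=m$.

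For each integer $j$, the ratio $\mathbb P(S=k+j)/\mathbb P(S=k)$ tends to $e^{-\theta_0j}$. By log-concavity, for large $n$ it is at most $e^{-\theta_0j/2}$ for all $j\ge0$ and at most $e^{2\theta_0|j|}$ for all $j<0$. We have $\bar c\to1$ and $H^2/n^3\to\infty$. The Gaussian tail (15) then permits dominated convergence, and whenever $u_n\to u$,

$$\frac{\mathbb E(Y-m-u_n)_+}{\mathbb P(S=k)}\longrightarrow F(u)=\sum_{j\in\mathbb Z}e^{-\theta_0j}(j-u)_+.\tag{16}$$

The function $F$ is strictly decreasing and linear between integers, and it satisfies $F(u+1)=e^{-\theta_0}F(u)$.

Take the difference of the two sides of (1) for $Y+\gamma\xi$ at the point $m+u$. Divide it by $m-\mathbb EY=b_{\tau_n}\mathbb E(Y-m)_+$, which tends to infinity. By (16), the result converges to

$$\cosh(\theta_0)\,\frac{F(u)}{F(0)}-1 .$$

By monotonicity, the action gap converges to the root of this function. The root lies in $(0,1)$, where $F(u)/F(0)=1-u(1-e^{-\theta_0})$. This gives the stated limit. The strict inequality holds because this chord lies strictly above $e^{-\theta_0u}$ on $(0,1)$.

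It remains to identify the temperature. Here $\Lambda(\theta)=2\log\frac{1+e^\theta}2$. Equation (16) and Stirling's formula give

$$\log b_{\tau_n}=-\log\mathbb P(S=k)+O(\log n)=nI(\theta_0)+O(\log n).$$

Hence $\zeta_{\tau_n}^2/(2n)\to I(\theta_0)$ by (9). Since $n/H\to0$, equation (4) implies $\theta\to\theta_0$. $\square$

## F. Scope of the analysis

The results describe population fixed points in a fixed finite MDP. They omit sampling error, function approximation, and episode boundaries. In particular, Theorem 2(c) does not say that exponentially high expectiles can be estimated efficiently. The segment must also be long relative to the mixing time of the behavior policy. We do not claim that the horizons $n\le16$ in the experiments of Ghanem and Ghogho lie in this regime.
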